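\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Zs}{\mathcal Z^*}

\title{A Direct Proof of Linear Convergence of Restarted Primal-Dual Hybrid Gradient with KKT Error for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lu and Yang behind the solver cuPDLP.jl: primal-dual hybrid gradient (PDHG), restarted whenever the KKT error of its average iterate has dropped by a fixed factor, converges linearly on linear programming (LP). The existing proof passes through the theory of the normalized duality gap. We instead write a PDHG step as one vector identity and average it, which bounds the KKT error by the distance between the first and the last iterate. The argument is self-contained, and it lowers the constant in the bound on the restart length from $8\sqrt2$ to $7/2$.
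\end{abstract}

\section{Introduction}
Restarted primal-dual hybrid gradient (PDHG) solves linear programming (LP) with matrix-vector products alone, and it underlies the solvers PDLP~\cite{pdlp} and cuPDLP.jl~\cite{cupdlp}. The method runs PDHG until a progress measure at the average iterate is small enough, and then starts again from that average. PDLP measures progress by the normalized duality gap of Applegate, Hinder, Lu and Lubin~\cite{ahll}, whose evaluation is poorly suited to GPUs. Lu and Yang replaced it with the KKT error, and proved that the resulting method still converges linearly~\cite[Appendix A, Theorem 1]{cupdlp}.

The normalized duality gap appears in neither their algorithm nor their theorem, yet it carries their proof. That proof rests on three estimates:
\begin{enumerate}
\item[(1)] the ergodic bound on the Lagrangian gap against an arbitrary comparison point~\cite{cp16}, \cite[Propositions 1 and 2]{ahll};
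\item[(2)] its maximization over a ball of a well-chosen radius, which bounds the normalized duality gap~\cite[Property 3 and Proposition 4]{ahll};
\item[(3)] the recovery of the two infeasibilities and the objective gap from that maximum~\cite[Lemma 4]{ahll}.
\end{enumerate}
This suggests a question:
\begin{center}
\textit{Can the KKT error of the average iterate be read directly from the PDHG update?}
\end{center}
We show that it can. The residuals of LP and its objective gap are affine in the iterate, so they commute with averaging, and along PDHG their sums telescope. In particular,
\begin{itemize}
\item We replace all three estimates by one identity and its average (Lemma~\ref{lem:main}). No Lagrangian, gap function or auxiliary maximization is needed.
\item We deduce the theorem with the same hypotheses and a smaller constant (Theorem~\ref{thm:main}). One exponent is misprinted in~\cite{cupdlp}. We prove the bound that is derived there, and show that the printed one is false (Remark~\ref{rem:compare}).
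\end{itemize}

\subsection{Related literature}
{\bf Restarted PDHG for LP.} The strategy of combining an $O(1/k)$ rate with sharpness to bound the restart length is from~\cite{ahll}. The passage from Lemma~\ref{lem:main} to Theorem~\ref{thm:main} follows~\cite{ahll,cupdlp}. The refined analysis of Xiong and Freund~\cite{xf} also reaches the LP residuals through the normalized duality gap. Fercoq~\cite{fercoq} uses a smoothed gap, and~\cite{halpern} uses the fixed-point residual for the Halpern variant, which is a different algorithm. We know of no earlier proof of the theorem considered here that avoids the normalized duality gap.

{\bf PDHG as a proximal point method.} The ergodic rate of PDHG is due to Chambolle and Pock~\cite{cp11,cp16}. Our identity~\eqref{eq:step} is the proximal point form of PDHG of He and Yuan~\cite{hy}, written out for LP, and Lemma~\ref{lem:main}(a) is its standard consequence. Lu and Yang~\cite{unified} use this form for a very short proof of estimate (1) above. Substituting their proof into~\cite{cupdlp} gives the shortest earlier route known to us, and that route still needs (2) and (3).

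{\bf Averaged residuals.} The idea closest to ours is to average the residuals of a proximal method so that they telescope. Monteiro and Svaiter~\cite{ms} use it to place the averaged residual in an $\varepsilon$-enlargement of the monotone operator, and Chen et al.~\cite[Proposition 1]{chen} do so for preconditioned proximal point methods. The vector $(z^k-z^0)/k$ also serves for infeasibility detection~\cite{infeas}. What we add is that for LP no enlargement is needed. The inner product of the residual with the iterate is exactly the objective gap, so the same vector controls every block of the KKT error.

\section{Restarted PDHG with KKT error}
Let $A\in\mathbb R^{m\times d}$ be nonzero, and suppose that the LP
\begin{equation}\label{eq:lp}
\min_{x\in\mathbb R^d}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0
\end{equation}
has an optimal solution. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\dist$ for the Euclidean distance, and $[\cdot]^+$ for the componentwise positive part. For $z=(x,y)$, let
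\begin{equation*}
\KKT(z)=\left\|\begin{pmatrix}Ax-b\\ [-x]^+\\ [A^\top y-c]^+\\ [c^\top x-b^\top y]^+\end{pmatrix}\right\|_2 .
\end{equation*}
By LP duality, the zero set $\Zs$ of $\KKT$ is the nonempty set of optimal primal-dual pairs. As in~\cite{cupdlp}, the primal and dual step-sizes have a common value $s$, and a PDHG step is
\begin{equation}\label{eq:pdhg}
x^{j}=\big[x^{j-1}-s(c-A^\top y^{j-1})\big]^+,\qquad y^{j}=y^{j-1}+s\big(b-A(2x^{j}-x^{j-1})\big).
\end{equation}
Algorithm~\ref{alg} is the restarted method analyzed in~\cite{cupdlp}, with its outer loop run indefinitely.

\begin{algorithm}[ht]
\caption{PDHG with restarts on the KKT error}\label{alg}
\KwIn{$z^{0,0}\in\mathbb R^{d+m}$, step-size $s>0$, decay factor $\beta\in(0,1)$.}
\For{$n=0,1,2,\dots$}{
$k\leftarrow0$\;
\Repeat{$\KKT(\bar z^{n,k})\le\beta\,\KKT(z^{n,0})$}{
$k\leftarrow k+1$\;
compute $z^{n,k}$ from $z^{n,k-1}$ by \eqref{eq:pdhg}, and set $\bar z^{n,k}\leftarrow\frac1k\sum_{j=1}^k z^{n,j}$\;
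}
$\tau^n\leftarrow k$, $z^{n+1,0}\leftarrow\bar z^{n,k}$\;
}
\end{algorithm}

Throughout, $s\le 1/(2\|A\|_2)$. Hence
\begin{equation}\label{eq:P}
P:=\begin{pmatrix}I&sA^\top\\ sA&I\end{pmatrix}\qquad\text{satisfies}\qquad \tfrac12I\preceq P\preceq\tfrac32I ,
\end{equation}
and $\|v\|_P:=\sqrt{\langle v,Pv\rangle}$ is a norm. The theorem is stated in terms of a Hoffman constant $\alpha$, which may be any number with the following property. Its existence is classical, and Appendix~\ref{app:hoffman} recalls the short proof.

\begin{prop}[Hoffman~\cite{hoffman}]\label{prop:sharp}
For some $\alpha>0$, every $z\in\mathbb R^{d+m}$ satisfies $\alpha\,\dist(z,\Zs)\le\KKT(z)$.
\end{prop}

\section{Theoretical guarantees}
In this section, we state the convergence theorem and derive it from a single lemma on PDHG without restarts.

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg} on \eqref{eq:lp} with $s\le1/(2\|A\|_2)$. Then the following hold.
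\begin{enumerate}
\item[(i)] The iterates are bounded: $\|z^{n,k}\|_2\le R$ for all $n$ and $k$. One may take any $R>0$ with $R\ge\sqrt2\|z^{0,0}-z^*\|_P+\|z^*\|_2$ for some $z^*\in\Zs$.
\item[(ii)] For every $R$ that bounds the iterates and every $n$,
\[
\tau^n\le\left\lceil\frac{3\sqrt{1+R^2}}{\alpha s\beta}\right\rceil\le\frac72\cdot\frac{\sqrt{1+R^2}}{\alpha s\beta}\ .
\]
\item[(iii)] For every $n$,
\[
\dist(z^{n,0},\Zs)\le\frac{\beta^n}{\alpha}\,\KKT(z^{0,0})\ .
\]
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:compare}
Part (i) has the same $R$ as~\cite{cupdlp}, and part (ii) is stated there with $8\sqrt2$ in place of $7/2$. Part (iii) is the inequality on which the proof in~\cite{cupdlp} ends. The statement there has $\beta^{n+1}$, which is the bound for $z^{n+1,0}$. Appendix~\ref{app:example} shows that for $z^{n,0}$ this exponent fails for every $n$ and $\beta$. It also shows that (ii) is tight up to an absolute constant.
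\end{rem}

\begin{rem}
With $\beta$ fixed and $s=1/(2\|A\|_2)$, a point within distance $\epsilon$ of $\Zs$ is reached after
$O\big(\frac{\|A\|_2\sqrt{1+R^2}}{\alpha}\log\big(2+\frac{\KKT(z^{0,0})}{\alpha\epsilon}\big)\big)$ PDHG steps.
\end{rem}

\begin{lem}\label{lem:main}
Let $z^1,z^2,\dots$ be generated by \eqref{eq:pdhg} from an arbitrary $z^0$, and let $\bar z^k=\frac1k\sum_{j=1}^kz^j$.
\begin{enumerate}
\item[(a)] For all $z^*\in\Zs$ and $j\ge1$, we have $\|z^j-z^*\|_P\le\|z^{j-1}-z^*\|_P$.
\item[(b)] If $k\ge1$ and $\|z^0\|_2,\|z^k\|_2\le R$, then
\[
\KKT(\bar z^k)\le\frac{\sqrt{1+R^2}}{sk}\,\|P(z^0-z^k)\|_2\le\frac{3\sqrt{1+R^2}}{sk}\,\dist(z^0,\Zs)\ .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The projection in \eqref{eq:pdhg} says that $x^j=x^{j-1}-s(c-A^\top y^{j-1}-\lambda^j)$ for some $\lambda^j\ge0$ with $(\lambda^j)^\top x^j=0$. The update therefore rearranges to
\begin{equation}\label{eq:step}
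w^j:=\frac1sP(z^{j-1}-z^j)=\begin{pmatrix}c-A^\top y^j-\lambda^j\\ Ax^j-b\end{pmatrix},
\qquad\text{whence}\qquad \langle w^j,z^j\rangle=c^\top x^j-b^\top y^j .
\end{equation}
Expanding the square also gives, for any $u$,
\begin{equation}\label{eq:square}
\|z^{j-1}-u\|_P^2-\|z^j-u\|_P^2=2s\langle w^j,z^j-u\rangle+\|z^{j-1}-z^j\|_P^2\ \ge\ 2s\langle w^j,z^j-u\rangle .
\end{equation}

(a) Since $Ax^*=b$ and $c^\top x^*=b^\top y^*$, identity \eqref{eq:step} gives
\[
\langle w^j,z^j-z^*\rangle=(c-A^\top y^*)^\top x^j+(\lambda^j)^\top x^*\ge0 .
\]
Now take $u=z^*$ in \eqref{eq:square}.

(b) Average \eqref{eq:step} over $j=1,\dots,k$, and do the same to \eqref{eq:square} with $u=0$. Both sums telescope:
\begin{gather*}
\bar w:=\frac{P(z^0-z^k)}{sk}=\begin{pmatrix}c-A^\top\bar y^k-\bar\lambda\\ A\bar x^k-b\end{pmatrix},\qquad \bar\lambda:=\frac1k\sum_{j=1}^k\lambda^j\ge0,\\
c^\top\bar x^k-b^\top\bar y^k\le\frac{\|z^0\|_P^2-\|z^k\|_P^2}{2sk}=\Big\langle\bar w,\frac{z^0+z^k}2\Big\rangle\le R\|\bar w\|_2 .
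\end{gather*}
As $\bar\lambda\ge0$, the first line gives $\|[A^\top\bar y^k-c]^+\|_2^2+\|A\bar x^k-b\|_2^2\le\|\bar w\|_2^2$. Since also $\bar x^k\ge0$, we obtain $\KKT(\bar z^k)^2\le(1+R^2)\|\bar w\|_2^2$, which is the first inequality. For the second, let $z^*$ be the point of $\Zs$ nearest to $z^0$. Then
\[
\|P(z^0-z^k)\|_2\le\sqrt{\tfrac32}\,\|z^0-z^k\|_P\le2\sqrt{\tfrac32}\,\|z^0-z^*\|_P\le3\|z^0-z^*\|_2 ,
\]
where the outer inequalities use \eqref{eq:P}, and the middle one uses (a) and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The ball $\{z:\|z-z^*\|_P\le\|z^{0,0}-z^*\|_P\}$ is preserved by PDHG steps, by Lemma~\ref{lem:main}(a), and by averaging, since it is convex. So it contains all iterates, and $\|\cdot\|_2\le\sqrt2\|\cdot\|_P$ gives the claim.

(ii) Put $K=3\sqrt{1+R^2}/(\alpha s\beta)$. If the restart test fails at inner iteration $k$, then
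\[
\beta\,\KKT(z^{n,0})<\KKT(\bar z^{n,k})\le\frac{3\sqrt{1+R^2}}{sk}\,\dist(z^{n,0},\Zs)\le\frac Kk\,\beta\,\KKT(z^{n,0}) ,
\]
where the last two inequalities are Lemma~\ref{lem:main}(b) and Proposition~\ref{prop:sharp}. Thus $k<K$, and so $\tau^n\le\lceil K\rceil$.

(iii) The restart test gives $\KKT(z^{n,0})\le\beta^n\KKT(z^{0,0})$, and Proposition~\ref{prop:sharp} applies.

It remains to remove the ceiling in (ii), for which it suffices to show $K\ge6$. Since $Ax^{n,0}\to b$, we have $\|b\|_2\le R\|A\|_2$. Take an optimal $x^*$ and, using $A\ne0$, a vector $y$ with $A^\top y\not\le c$. Let $(\hat x,\hat y)$ be the point of $\Zs$ nearest to $z=(x^*,y)\notin\Zs$. Then $A^\top y-c\le A^\top(y-\hat y)$ and $c^\top x^*-b^\top y=b^\top(\hat y-y)$, so
\[
\alpha\,\dist(z,\Zs)\le\KKT(z)\le\sqrt{\|A\|_2^2+\|b\|_2^2}\;\|y-\hat y\|_2\le\frac{\sqrt{1+R^2}}{2s}\,\dist(z,\Zs).
\]
Hence $\alpha s\le\frac12\sqrt{1+R^2}$, so $K\ge6$ and $\lceil K\rceil\le\frac76K$.
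\end{proof}

\section{Conclusion}
In this paper, we prove the linear convergence of PDHG with KKT-based restarts directly from its update rule. Averaging one identity shows that the vector $P(z^0-z^k)/(sk)$ bounds the primal infeasibility, the dual infeasibility and the objective gap of the average iterate, and sharpness then bounds the restart length. As in~\cite{cupdlp}, the result concerns a constant step-size and does not cover the adaptive heuristics of the solver.

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app:hoffman}
The argument is standard; see~\cite{pvz} for sharper forms. Splitting $Ax=b$ into two inequalities, write $\KKT(z)=\|[Mz-q]^+\|_2$, so that $\Zs=\{z:Mz\le q\}$. Let $\alpha>0$ be the least of the smallest singular values of the submatrices $M_J$, where $J$ ranges over the nonempty sets of linearly independent rows.

Let $z\notin\Zs$ have projection $\hat z$ onto $\Zs$. Then $z-\hat z$ is a nonnegative combination of the rows active at $\hat z$, and by Carath\'eodory's theorem these rows can be chosen independent. Thus $z-\hat z=M_J^\top\mu$ with $\mu\ge0$, $M_J\hat z=q_J$ and $\alpha\|\mu\|_2\le\|z-\hat z\|_2$. It follows that
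\[
\|z-\hat z\|_2^2=\mu^\top(M_Jz-q_J)\le\|\mu\|_2\,\KKT(z)\le\frac1\alpha\|z-\hat z\|_2\,\KKT(z).
\]
Dividing by $\|z-\hat z\|_2$ completes the proof. \qed

\section{Tightness of Theorem~\ref{thm:main}}\label{app:example}
Consider $\min x_2$ subject to $x_1=0$ and $x\in\mathbb R^2_+$, with $s\le\frac12$. Here $\Zs=\{(x,y):x=0,\ y\le0\}$ and $\KKT(z)^2=\dist(z,\Zs)^2+([-x_1]^+)^2$, so $\alpha=1$ is valid. Start from $x=(0,R)$ and $y=0$. Then $x_1$ and $y$ stay zero, and a PDHG step maps $t:=x_2$ to $[t-s]^+$. At every iterate and every average, $\KKT=\dist(\cdot,\Zs)=t\le R$.

{\bf The exponent in (iii).} Put $\bar t^{\,n,0}=t^{n,0}$. Within an inner loop,
\[
\bar t^{\,n,k}-\bar t^{\,n,k+1}=\frac{\bar t^{\,n,k}-t^{n,k+1}}{k+1}\le\frac{t^{n,0}-t^{n,k+1}}{k+1}\le s .
\]
One step before the restart, the average is at least $\beta t^{n,0}$. Hence $t^{n+1,0}\ge\beta t^{n,0}-s$, and by induction
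\[
\dist(z^{n,0},\Zs)\ge\beta^nR-ns=\frac{\beta^n}{\alpha}\KKT(z^{0,0})-ns .
\]
For any given $n$ and $\beta$, letting $s\to0$ shows that $\beta^n$ cannot be replaced by a smaller factor, and in particular not by $\beta^{n+1}$.

{\bf The restart length in (ii).} Let $\beta<\frac12$, and let $R=Ns\ge1$ with $N$ an integer. For $1\le k\le N-1$ we have $\bar t^{\,0,k}=R-s(k+1)/2\ge R/2$, so no restart occurs. For $k\ge N$ we have $\bar t^{\,0,k}=R(N-1)/(2k)$. Therefore
\[
\tau^0\ge\frac{N-1}{2\beta}=\frac{R-s}{2s\beta}\ge\frac1{4\sqrt2}\cdot\frac{\sqrt{1+R^2}}{\alpha s\beta}\ ,
\]
where the last inequality uses $s\le\frac12$, $R\ge1$ and $\alpha=1$.

\end{document}
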